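\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic,float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The Optimal Cost of Replacing Queries by Quantum Samples\\ in Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tester for a collection of $m$ distributions may choose the distribution that it examines (the query model) or be handed a random one (the sampling model). To test similar means, Gao, Xu, Zheng and Li pass from the first model to the second at a cost of $O(\sqrt m)$ quantum samples per query. We determine the worst-case cost of this passage over all properties. Over a fixed domain, every property with an adaptive classical tester that makes $q=O(1)$ queries and has error below $1/(q+2)$ can be tested, at a slightly larger distance, with $O(m^{\alpha_q})$ quantum samples, where $\alpha_q=(2^{q-1}-1)/(2^q-1)<1/2$. No symmetry is assumed, and the bound is optimal for every $q$. For error $1/3$ we obtain $O(m^{\alpha_{2q}})$. The same algorithm gives the optimal bound $O(m^{1-1/q})$ for classical samples. Quantum testers behave differently. For every small $\epsilon$, including constant $\epsilon$, we construct a property that is testable with $O(1/\epsilon)$ quantum queries and needs $\Omega(\sqrt m/\epsilon)$ quantum samples.
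\end{abstract}

\section{Introduction}

The power of a quantum algorithm depends on how it reaches its input. Period finding \cite{Sho94} and Forrelation \cite{AA18} read chosen positions in superposition. Amplitude amplification \cite{BHMT02} needs only a reversible circuit that produces a random sample. This weaker access is the usual one in quantum distribution testing, where it speeds up uniformity and closeness testing \cite{BHH11,GL20,CKO25}.

Both kinds of access arise for a \emph{collection} $\cD=(D_1,\dots,D_m)$ of distributions over $\{0,\dots,n\}$, a setting introduced by Levi, Ron and Rubinfeld \cite{LRR13,LRR14}. A \emph{query} names an index $i$ and returns a fresh draw from $D_i$. A \emph{sample} is a uniform index together with a draw from its distribution. When all $D_i$ are point masses, these are the ordinary and the sample-based models for testing strings.

Classically, there are general transformations from queries to samples. Goldreich and Ron \cite{GR16} obtained $O(m^{1-1/q})$ samples from tests whose $q$ queries are each nearly uniform. Fischer, Lachish and Vasudev \cite{FLV15} obtained $m^{1-\Omega(1)}$ samples from arbitrary constant-query non-adaptive testers. Dall'Agnol, Gur and Lachish \cite{DGL21} proved the bound $m^{1-1/O(q^2\log^2q)}$ for adaptive ones.

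Gao, Xu, Zheng and Li \cite{GXZL26} defined the quantum versions of the two models. They test similar means with $\tilde O(1/\epsilon)$ quantum queries, and reach $\tilde O(\sqrt m/\epsilon)$ quantum samples by simulating each query with a Grover search. They leave open both the right dependence on $m$ and the treatment of other properties. A moment-matching lower bound for similar means is reported in \cite{Sen26}. Since the simulation of \cite{GXZL26} applies to any tester, the underlying question concerns all properties.
\begin{center}
\emph{When does a tester with few queries really need $\sqrt m$ quantum samples?}
\end{center}
We show that a classical tester with constantly many queries never does, while a quantum one can. We use the access models of \cite{GXZL26}. In both, $\ket{\psi_i}=\sum_j\sqrt{D_i(j)}\ket{j}\ket{\varphi_{i,j}}$, where for each $i$ the states $\ket{\varphi_{i,j}}$ are orthonormal and otherwise unknown.

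\begin{definition}[Quantum query access]
A quantum query is one use of a unitary $O_A$ with $O_A\ket{i}\ket{\vec0}=\ket{i}\ket{\psi_i}$ for all $i$. Inverse and controlled uses are allowed.
\end{definition}

\begin{definition}[Quantum sampling access]
A quantum sample is one use of a unitary $O_B$ with $O_B\ket{\vec0}=m^{-1/2}\sum_i\ket{i}\ket{\psi_i}$. Inverse and controlled uses are allowed.
\end{definition}

Table~\ref{tab} lists our bounds in terms of the exponents
\[
\alpha_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2^{k+1}-2}.
\]

\begin{table}[h]
\centering
\caption{Worst-Case Cost of Moving a $q$-Query Tester to the Sampling Model}\label{tab}
{\small
\begin{tabular}{lccl}
\hline
Given tester & Classical samples & Quantum samples & \\
\hline
Classical, error $<1/(q+2)$ & $\Theta(m^{1-1/q})$ & $\Theta(m^{\alpha_q})$ & Theorems \ref{thm:up}, \ref{thm:parity}\\
Classical, transitive property & $\Theta(m^{1-1/q})$ & $\Theta(m^{\alpha_q})$ & Theorems \ref{thm:up}, \ref{thm:parity}\\
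Classical & $O(m^{1-1/(2q)})$ & $O(m^{\alpha_{2q}})$ & Theorem \ref{thm:up}\\
Quantum, symmetric property & $O(m^{1-1/(2q)})$ & $O(m^{\alpha_{2q}})$ & Theorem \ref{thm:sym}\\
Quantum & & $\Theta(q\sqrt m)$ & Lemma \ref{lem:gxzl}, Theorem \ref{thm:sqrt}\\
\hline
\end{tabular}\\[3pt]
\parbox{0.95\textwidth}{Note: The error is $1/3$ unless stated. In the first four rows $q$ and $n$ are fixed. In the first and third, the distance parameter grows by an arbitrarily small constant. The last row holds for every $q$ above an absolute constant.}}
\end{table}

\noindent\textbf{Results for classical query testers.}
One algorithm converts every constant-query classical tester into a tester that uses $m^{1/2-\Omega(1)}$ quantum samples. Its exponent is optimal when the error is below $1/(q+2)$, and at any fixed error when the property is invariant under a transitive group. For a general tester with error $1/3$, we only locate the optimal exponent between $\alpha_q$ and $\alpha_{2q}$.

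\smallskip\noindent\textbf{Results for quantum query testers.}
The saving persists for symmetric properties. For general properties, the simulation of \cite{GXZL26} is optimal up to a constant factor, already for constantly many queries. Applying sample-to-query lifting \cite{TWZ25,CWZ25} to the classical bounds for $k$-fold Forrelation and its variants \cite{BS21,SSW21} gives only $\tilde\Omega(m^{1/2-1/(2k)})$, which is consistent with a polynomial saving for each fixed tester. Our bound rules out such a saving.

\smallskip\noindent\textbf{Relation to earlier techniques.}
The exponent $\alpha_k$ and the shrinking lists behind it come from multicollision search \cite{HSTX19,LZ19}. They were used to test directed graphs by Apers, Magniez, Sen and Szab\'o \cite{AMSS25} and by Peng and Wu \cite{PW26}. The latter convert constant-query bidirectional testers into quantum unidirectional ones. That result, which concerns isomorphism-invariant properties, is the closest quantum precedent for Theorem~\ref{thm:up}. Guessing a small set of heavy positions comes from \cite{FLV15,DGL21}. Goldberg, Gur and Saraogi \cite{GGS25} showed, for relaxed decoders of linear codes, that this set can be chosen with a loss only linear in $q$. Our schedule of queries combines guessing with shrinking lists, and at small error it loses nothing in the exponent.

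The lower bounds use a Bayesian form of Zhandry's recording method \cite{Zha19}. Kayal, Magniez, Sen and Szab\'o \cite{KMSS26} already derive lower bounds with exponent $\alpha_k$ from moment matching. Theorem~\ref{thm:parity} is of that kind, and we prove it for the present oracle to establish tightness. The main lower bound, Theorem~\ref{thm:sqrt}, uses a version of Tal's Rorrelation distribution \cite{Tal20} and a multiplicative almost-independence estimate of the type that Aaronson proved for Forrelation \cite{Aar10}.

\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. For a vector $z$ and a set $A$ of coordinates, $z_A$ is the restriction and $z^A=\prod_{i\in A}z_i$. The entrywise product is $\circ$, and scalar functions act on vectors entrywise. An unmarked norm is Euclidean for vectors and spectral for operators.

\subsection{Testing Collections}
Let $\dist(\cD,\cD')=\frac1m\sum_i\|D_i-D_i'\|_1$. A property $\cP$ is a set of collections. A collection is \emph{$\epsilon$-far} from $\cP$ if its distance to every member exceeds $\epsilon$.

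\begin{definition}[Tester]
An $\epsilon$-tester with completeness $a$ and soundness $b$ accepts every member of $\cP$ with probability at least $a$, and every $\epsilon$-far collection with probability at most $b$. Error $\beta$ means $(a,b)=(1-\beta,\beta)$, and the default is $\beta=1/3$.
\end{definition}

A quantum tester must meet its guarantee and its cost bound for every valid oracle, whatever the finite dimension of the register holding $\ket{\varphi_{i,j}}$. We count only oracle calls. A property is \emph{transitive} if it is invariant under a transitive group of permutations of $[m]$, and \emph{symmetric} if it is invariant under all of them.

\subsection{Quantum Subroutines}

\begin{lemma}[Exact amplitude amplification \cite{BHMT02}]\label{lem:aa}
If a unitary prepares a state whose flagged part has known squared norm $p>0$, then the normalized flagged part can be prepared exactly with $O(1/\sqrt p)$ uses of the unitary and its inverse.
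\end{lemma}

\begin{lemma}[Weighted sampling]\label{lem:ws}
Let $u_1,\dots,u_m\in[0,L]$ be known, with sum $|u|>0$. One can draw a pair $(i,j)$ with probability $u_iD_i(j)/|u|$ using $O(\sqrt{mL/|u|})$ quantum samples, or $mL/|u|$ classical samples in expectation.
\end{lemma}
\begin{proof}
Flag a sample $(i,j)$ with probability $u_i/L$. The flag appears with the known probability $|u|/(mL)$. Apply Lemma~\ref{lem:aa} and measure, or repeat classically until it appears.
\end{proof}

\begin{lemma}[Qubitization \cite{LC19}]\label{lem:cheb}
Let $Q$ be a Hermitian unitary, and let $A=\bra{\vec0}Q\ket{\vec0}$ be its block on the zero state of an ancilla. The corresponding block of $((2\ket{\vec0}\!\bra{\vec0}-I)Q)^d$ is the Chebyshev polynomial $T_d(A)$.
\end{lemma}

\section{Results for Classical Query Testers}

We first give the transformation, and then show that its exponent cannot be improved.

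\subsection{Upper Bound}

\textbf{The obstacle.}
Finding one prescribed index costs $\sqrt m$ quantum samples, but finding one of $t$ prescribed indices costs $\sqrt{m/t}$. It therefore pays to start many runs of the tester and continue only those whose next index is found. This fails when the runs keep requesting the same heavy indices. We may instead guess the distributions at those indices, but then enough runs must survive for a union bound over the guesses. Indices of intermediate weight can be too heavy to find and too numerous to guess.

\textbf{Scheduling by weight.}
We serve light queries first, while many runs are alive, and assign the queries of a run to distinct rounds. A round that the run does not use splits its queries into those already served and those that we can afford to guess. Each run uses at most $q$ rounds, so some round works for a good fraction of the runs.

\begin{theorem}\label{thm:up}
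Fix $q,n\ge1$, $0\le b<a\le1$, $\eta\in(0,1]$ and an integer $k\ge q$ with
\begin{equation}\label{eq:k}
a\Bigl(1-\frac q{k+1}\Bigr)>b .
\end{equation}
Suppose that $\cP$ has an adaptive classical $\epsilon$-tester $\cT$ with $q$ queries, completeness $a$ and soundness $b$. Then $\cP$ has an $(\epsilon+\eta)$-tester using $O(m^{\alpha_k})$ quantum samples, and one using $O(m^{1-1/k})$ classical samples. If $\cP$ is transitive, these bounds hold with $k=q$ for an $\epsilon$-tester, without condition \eqref{eq:k}. The implied constants depend only on the fixed parameters.
\end{theorem}

Condition \eqref{eq:k} allows $k=q$ for error below $1/(q+2)$, and $k=2q$ for error $1/3$. We now define the objects that the algorithm uses. Assume that $m\ge2$ and that $\cT$ makes exactly $q$ queries.

\textbf{Paths.}
Run $\cT$ on independent uniform answers $j_1,\dots,j_q\in\{0,\dots,n\}$. The resulting \emph{path} consists of these answers, the queried indices $i_1,\dots,i_q$ and the verdict $v\in\{0,1\}$, where $1$ means acceptance. Its law $\nu$ does not depend on the input. Put $W=(n+1)^q$. A real run on a collection $\cD'$ has density $W\prod_rD'_{i_r}(j_r)$ with respect to $\nu$. Let $w(i)=\E_\nu|\{r:i_r=i\}|$, so that $\sum_iw(i)=q$.

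\textbf{Levels and slots.}
For $0\le\ell\le k$ set
\begin{align*}
t_\ell&=B^{2^{\ell+1}-2}, & B&=\lceil m^{1/(2^{k+1}-2)}\rceil &&\text{for quantum samples},\\
t_\ell&=B^{\ell}, & B&=\lceil m^{1/k}\rceil &&\text{for classical samples}.
\end{align*}
In both cases $t_0=1$, $t_\ell\ge2t_{\ell-1}$ and $m\le t_k=O(m)$. Let $\Lambda=2qt_k/(\eta m)$, so $q\le\Lambda=O(1)$. The \emph{level} of $i$ is the largest $\ell\in\{0,\dots,k\}$ with $w(i)t_\ell\le\Lambda$. For $0\le c\le k$, the set $H_c$ of indices of level below $c$ satisfies
\begin{equation}\label{eq:H}
|H_c|\le qt_c/\Lambda\le\min\{t_c,\eta m/2\}.
\end{equation}
Go through the queries of a path in order. Give each one, as its \emph{slot}, the largest integer that is at most the level of its index and is not yet taken. Slots may be negative. Call $c$ \emph{free} for the path if no query takes it. Two facts are immediate.
\begin{itemize}
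\item[(F1)] At least $k+1-q$ of the numbers $0,\dots,k$ are free.
\item[(F2)] If $c$ is free, every query to an index outside $H_c$ has its slot in $\{c+1,\dots,k\}$. Indeed, its level is at least $c$, and $c$ was available when it chose.
\end{itemize}

\textbf{Scores.}
Define $\gamma>0$ by $b+5\gamma=a(1-q/(k+1))$. Let $\mathcal N$ be a finite set of distributions on $\{0,\dots,n\}$ that approximates every distribution within $\gamma/q$ in $\ell_1$. Suppose that a path comes with samples $y_r\sim D_{i_r}$. For $0\le c\le k$ and a \emph{guess} $\mathcal E=(E_i)_{i\in H_c}\in\mathcal N^{H_c}$, its score is
\[
X_{c,\mathcal E}=W\,v\,\mathbf 1[c\text{ is free}]\prod_{r:\,i_r\in H_c}E_{i_r}(j_r)\prod_{r:\,i_r\notin H_c}\mathbf 1[y_r=j_r]\ \in[0,W].
\]
Finally, let $N=\lceil W^2\gamma^{-2}\ln(20(k+1)|\mathcal N|)\rceil$ and $L=\lceil10kN\Lambda W/\gamma\rceil$. Both are $O(1)$.

\begin{algorithm}[H]
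\caption{Testing from samples}\label{alg}
\begin{algorithmic}[1]
\STATE Draw a pool $P_k$ of $Nt_k$ independent paths from $\nu$.
\FOR{$\ell=k$ down to $1$}
\STATE Each path of $P_\ell$ with a query in slot $\ell$ requests the index of that query.
\STATE If an index has more than $L$ requests, cancel them and mark those paths as lost. Lost paths stay in the pool.
\FOR{$Nt_{\ell-1}$ steps}
\STATE Let $K$ be the number of paths of $P_\ell$ not yet selected in this round. Let $u_i$ be the number of them with an uncancelled request for $i$.
\STATE With probability $|u|/K$, draw $(i,y)$ by Lemma~\ref{lem:ws}, select one of these $u_i$ paths uniformly, and store $y$ as the sample for its query in slot $\ell$. Otherwise select uniformly among the other $K-|u|$ paths.
\ENDFOR
\STATE Let $P_{\ell-1}\subseteq P_\ell$ consist of the selected paths.
\ENDFOR
\STATE \textbf{Accept} if, for some $c$ and some $\mathcal E\in\mathcal N^{H_c}$, the average of $X_{c,\mathcal E}$ over $P_c$ is at least $b+2\gamma$, with lost paths scoring $0$. Otherwise \textbf{reject}.
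\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
\textbf{Correctness.}
A path of $P_c$ that is not lost has received the samples for all its slots above $c$. By (F2), its score can be computed.

Conditioned on the past, each step selects a uniform unselected path, and any stored sample is a fresh draw from the requested distribution. The process therefore has the following equivalent description. Attach independent samples $y_1,\dots,y_q$ to every path in advance. Choose the nested pools uniformly, independently of the paths and samples. Reveal a sample when its request is served. In this description each $P_c$ consists of $Nt_c$ independent copies of a path with its samples, and the scores are defined for lost paths too.

Let $\cD^{\mathcal E}$ be $\cD$ with $D_i$ replaced by $E_i$ for $i\in H_c$. By the formula for the density of a real run,
\begin{equation}\label{eq:mean}
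\E X_{c,\mathcal E}=\Pr[\cT\text{ accepts }\cD^{\mathcal E}\text{ along a path for which }c\text{ is free}].
\end{equation}
By Hoeffding's inequality and \eqref{eq:H}, the probability that some average of scores, with lost paths included, differs from its mean by more than $\gamma$ is at most
\[
\sum_{c=0}^k2|\mathcal N|^{t_c}\exp(-2Nt_c\gamma^2/W^2)\le\frac1{10}.
\]

Suppose that $\cD$ is $(\epsilon+\eta)$-far. By \eqref{eq:H}, every $\cD^{\mathcal E}$ is within distance $\eta$ of $\cD$, and hence is $\epsilon$-far. All means in \eqref{eq:mean} are then at most $b$. Setting scores to zero only lowers an average, so the algorithm rejects with probability at least $9/10$.

Suppose that $\cD\in\cP$. By (F1) and averaging, there is a $c$ such that, with probability at least $b+5\gamma$, $\cT$ accepts $\cD$ and leaves $c$ free. Let $\mathcal E$ approximate the true distributions on $H_c$ within $\gamma/q$. This changes the law of a run by at most $\gamma$ in total variation, so $\E X_{c,\mathcal E}\ge b+4\gamma$.

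It remains to bound the effect of lost paths. An index $i$ requested in round $\ell$ has level at least $\ell$. Given one such request, the expected number of other requests for $i$ is at most $Nt_\ell w(i)\le N\Lambda$. By Markov's inequality, each member of $P_c$ is lost with probability at most $kN\Lambda/L\le\gamma/(10W)$. Thus, except with probability $1/10$, at most a $\gamma/W$ fraction of $P_c$ is lost, which lowers the average by at most $\gamma$. The algorithm accepts with probability at least $8/10$.

\textbf{Complexity.}
Throughout round $\ell$ we have $K\ge Nt_\ell/2$. With quantum samples, the expected cost of a step is
\[
\frac{|u|}{K}\cdot O\Bigl(\sqrt{mL/|u|}\Bigr)=O\Bigl(\sqrt{m/t_\ell}\Bigr).
\]
Since $t_\ell=(Bt_{\ell-1})^2$, a round costs $O(\sqrt m/B)=O(m^{\alpha_k})$ in expectation. With classical samples, a step costs at most $mL/K$ in expectation and a round costs $O(m/B)=O(m^{1-1/k})$. Stopping at ten times the bound on the expected total adds at most $1/10$ to the error, which stays below $1/3$.

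\textbf{Transitive properties.}
Let $\cT$ first relabel the indices by a uniform element of the group. Under $\nu$ the answers are independent of this element, so $w(i)=q/m$ for all $i$. Take $k=q$ and $\gamma=(a-b)/5$. Every index has level $k$, every $H_c$ is empty, and $0$ is free for every path. The argument above applies with $\cD^{\mathcal E}=\cD$, using $c=0$ for completeness.
\end{proof}

For a tester that is only guaranteed to work on strings, the same proof applies with $\mathcal N$ the set of point masses.

\subsection{Lower Bound}

Both of our lower bounds replace $O_B$ by an oracle that records the samples it has issued and draws the next one from the Bayesian prediction.

Let $\mu$ be a prior on finitely many collections $\cD^z$, and put $p_z(i,j)=D_i^z(j)/m$. A finite multiset $S$ of pairs $(i,j)$ is \emph{feasible} if $\E_{z\sim\mu}\prod_{(i,j)\in S}p_z(i,j)>0$. For feasible $S$, let $\mu_S$ be the posterior after seeing these samples, and let $p_S=\E_{z\sim\mu_S}p_z$.

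\begin{definition}[Stable prior]
The prior $\mu$ is $(T,\kappa)$-stable if, for every feasible $S$ with $|S|\le T$ and every real function $f$ of pairs,
\[
\Var_{z\sim\mu_S}\bigl(\E_{p_z}f\bigr)\le\kappa\,\E_{p_S}f^2 .
\]
\end{definition}

A \emph{rule} $r$ assigns a distribution $r_S$ on pairs to every finite multiset $S$. It \emph{follows} $\mu$ if $r_S=p_S$ for all feasible $S$. Fix an integer $G\ge1$. For a triple $e=(i,j,g)$ with $g\in[G]$, let $\ket e=\ket i\ket j\ket{j,g}$, which is orthogonal to $\ket{\vec0}$. Extend distributions from pairs to triples by making $g$ uniform. A \emph{record} is a finite multiset of triples, and we ignore the tags $g$ when conditioning on it. On a register indexed by records, initially empty, define
\[
V_r\ket S=\sum_e\sqrt{r_S(e)}\ket e\ket{S+e},\qquad
O_r=I-(\ket{\vec0}-V_r)(\ket{\vec0}-V_r)^\dagger ,
\]
where $\ket{\vec0}$ abbreviates $\ket{\vec0}\otimes I$.

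Let $\mathcal K_S$ be the span of $\ket{\vec0}\ket S$ and all vectors $\ket e\ket{S+e}$. These spaces are mutually orthogonal, and $O_r$ is the identity on their complement. On $\mathcal K_S$ it is the reflection $I-v_Sv_S^\dagger$, where $v_S=\ket{\vec0}\ket S-V_r\ket S$ has norm $\sqrt2$. So $O_r$ is unitary, and for two rules
\begin{equation}\label{eq:rules}
\bigl\|(O_r-O_{r'})|_{\mathcal K_S}\bigr\|\le\sqrt8\,\Bigl\|\sqrt{r_S}-\sqrt{r'_S}\Bigr\| .
\end{equation}
All estimates below are unchanged by a workspace or a control qubit.

\begin{lemma}\label{lem:bayes}
Let $\mu$ be $(T,\kappa)$-stable, let $r$ follow $\mu$, and let $G\ge1/(m\kappa)$. There is a random choice of a valid oracle $O_B$ for $\cD^z$, with $z\sim\mu$, such that replacing $O_B$ by $O_r$ changes the acceptance probability of any $T$-call algorithm by at most $T\sqrt{2\kappa}$.
\end{lemma}

\begin{proof}
Choose independent uniform complex phases $\omega_e$, and let $\ket\psi=\sum_e\omega_e\sqrt{p_z(e)}\ket e$. The reflection $O_B=I-(\ket{\vec0}-\ket\psi)(\bra{\vec0}-\bra\psi)$ is a valid oracle and is its own inverse.

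Purify the choice of $z$ and $\omega$. For $\omega$ use the Fourier basis, indexed by integer vectors $S$, in which multiplication by $\omega_e$ sends $S$ to $S+e$. Records are the nonnegative vectors. The oracle becomes
\[
O=I-(\ket{\vec0}-\Psi)(\ket{\vec0}-\Psi)^\dagger,\qquad
\Psi\ket{z,S}=\sum_e\sqrt{p_z(e)}\ket e\ket{z,S+e}.
\]
On feasible records define the isometry $J\ket S=\sum_z\sqrt{\mu_S(z)}\ket{z,S}$. It maps the empty record to the initial purification. Bayes' formula $\mu_S(z)p_z(e)=p_S(e)\mu_{S+e}(z)$ gives $\Psi J=JV_r$. Consequently
\[
OJ-JO_r=(\ket{\vec0}-\Psi)R,\qquad R=\Psi^\dagger J-JV_r^\dagger .
\]
A run with $O_r$ visits only feasible records of size at most $T$. We claim that $\|R\|\le\sqrt\kappa$ on these.

The operator $R$ vanishes unless the oracle register holds some $\ket e$, and it maps $\ket e\ket{S+e}$ to a vector with Fourier index $S$. We may therefore treat each integer vector $S$ separately. If $S$ is nonnegative, Bayes' formula gives
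\[
R\ket e\ket{S+e}=\sum_z\sqrt{\mu_S(z)}\,\frac{p_z(e)-p_S(e)}{\sqrt{p_S(e)}}\ket{z,S}.
\]
The vector $\sum_ef(e)\sqrt{p_S(e)}\ket e\ket{S+e}$ has squared norm $\E_{p_S}|f|^2$, and its image has squared norm $\Var_{\mu_S}(\E_{p_z}f)$. Stability bounds the ratio by $\kappa$, after averaging $f$ over tags and separating real and imaginary parts. If $S$ has a negative entry, that entry determines $e$. Then $V_r^\dagger$ annihilates $\ket e\ket{S+e}$, and its image under $R$ has squared norm $p_{S+e}(e)\le1/(mG)\le\kappa$. This proves the claim.

Each call thus adds at most $\sqrt{2\kappa}$ to the distance between the real state and $J$ applied to the simulated state. That distance bounds the difference of acceptance probabilities.
\end{proof}

We now match Theorem~\ref{thm:up}; the case $q=1$ is trivial. The recursion in the proof is that of \cite{LZ19}. Following an idea in \cite{Bel26}, we apply it to expected counts.

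\begin{theorem}\label{thm:parity}
Fix $q\ge2$ and $\beta\in(0,1/2)$. There are $\epsilon,\eta>0$ such that, for every multiple $m$ of $q$, some transitive property of collections over $\{0,1,2\}$ has a classical $\epsilon$-tester with $q$ queries and error $\beta$, while every $(\epsilon+\eta)$-tester needs $\Omega(m^{\alpha_q})$ quantum samples or $\Omega(m^{1-1/q})$ classical samples, according to its model.
\end{theorem}

\begin{proof}
\textbf{The property.}
Split $[m]$ into blocks of size $q$. Choose a uniform block and query each of its indices once. Let $F(\cD)$ be the probability that all answers lie in $\{0,1\}$ and have even sum. The tester rejects on this event, and $\cP=\{\cD:F(\cD)\le\beta\}$.

Put $\lambda=1-\beta/(1-\beta)$, $\epsilon=2\lambda/q$ and $\eta=2\beta^2/q$. Mix the first distribution of each block with weight $\lambda$ of the point mass at $2$. This moves $\cD$ by at most $\epsilon$ and multiplies $F$ by $1-\lambda$. Hence an $\epsilon$-far collection has $F>\beta/(1-\lambda)=1-\beta$, so the tester has error $\beta$.

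For $\sigma\in\{0,1\}$, let $\mu^\sigma$ be uniform on the bit strings $z$ in which every block has parity $\sigma$, viewed as collections of point masses. Under $\mu^1$ we have $F=0$, and under $\mu^0$ we have $F=1$. Since $|F(\cD)-F(\cD')|\le\frac q2\dist(\cD,\cD')$, the latter collections are at distance at least $2(1-\beta)/q>\epsilon+\eta$ from $\cP$. A tester must distinguish the two priors with advantage $1/3$.

Any $q-1$ bits of a block are uniform under both priors. Among $T$ classical samples, $q$ fall in one block with probability at most $T^q(q/m)^{q-1}$. This gives the classical bound.

\textbf{Reduction to records.}
Blocks are independent under every posterior. By Cauchy--Schwarz within each block,
\[
\Var\Bigl(\frac1m\sum_if(i,z_i)\Bigr)\le\frac q{m^2}\sum_i\E f(i,z_i)^2=\frac qm\,\E_{p_S}f^2 .
\]
So both priors are $(T,q/m)$-stable for every $T$.

Let the rule $r^\sigma_S$ choose $i$ uniformly and predict $z_i$ under $\mu^\sigma$ from the part of $S$ in the block of $i$. If that part is infeasible, it outputs a fair bit. This rule follows $\mu^\sigma$. Let $C_s(S)$ count the blocks containing at least $s$ elements of $S$, with multiplicity. The two rules agree on blocks with at most $q-2$ elements, so
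\begin{equation}\label{eq:hell}
\Bigl\|\sqrt{r^0_S}-\sqrt{r^1_S}\Bigr\|^2\le2qC_{q-1}(S)/m .
\end{equation}

\textbf{Counting.}
Run a $T$-call algorithm with $O_{r^0}$. Let $x_s$ be the largest expectation of $C_s$ during the run, and put $\tau=T\sqrt{8q/m}$. Clearly $x_1\le T$.

For $s\ge2$, the observable $C_s$ acts on $\mathcal K_S$ as $C_s(S)I+\Pi$. Here $\Pi$ projects onto the vectors $\ket e\ket{S+e}$ for which the block of $e$ contains exactly $s-1$ elements of $S$. Since $\|\Pi v_S\|^2\le qC_{s-1}(S)/m$, on $\mathcal K_S$ we have
\[
\|O_{r^0}C_sO_{r^0}-C_s\|=\|\Pi v_Sv_S^\dagger-v_Sv_S^\dagger\Pi\|\le\sqrt{8qC_{s-1}(S)/m}.
\]
Also $C_{s-1}\ge C_{s-1}(S)I$ on $\mathcal K_S$. By Jensen's inequality, one call changes the expectation of $C_s$ by at most $\sqrt{8qx_{s-1}/m}$. The algorithm's own operations do not change it. Thus $x_s\le\tau\sqrt{x_{s-1}}$.

By \eqref{eq:rules}, \eqref{eq:hell} and a hybrid argument, the final states with $O_{r^0}$ and $O_{r^1}$ are within $\sqrt2\,\tau\sqrt{x_{q-1}}$. Solving the recursion and applying Lemma~\ref{lem:bayes} to both priors gives
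\[
\frac13\le\tau+\sqrt2\,\tau^{2-2^{2-q}}T^{2^{1-q}}
=O\Bigl(\frac T{\sqrt m}+\frac{T^{2-2^{1-q}}}{m^{1-2^{1-q}}}\Bigr).
\]
Hence $T=\Omega(m^{\alpha_q})$.
\end{proof}

\section{Results for Quantum Query Testers}

We now let the given tester make quantum queries. Symmetry still guarantees a polynomial saving, but in general there is none.

\subsection{Upper Bound}

\begin{lemma}[Lemma 4.1 of \cite{GXZL26}]\label{lem:gxzl}
A valid oracle $O_A$ can be implemented exactly with $O(\sqrt m)$ uses of $O_B$. Thus $q$ quantum queries can be replaced by $O(q\sqrt m)$ quantum samples.
\end{lemma}

For symmetric properties, the polynomial method \cite{BBC01} reduces the problem to Theorem~\ref{thm:up}.

\begin{theorem}\label{thm:sym}
Fix $q$ and $n$, and let $m$ be sufficiently large. A symmetric property that has an $\epsilon$-tester with $q$ quantum queries has one with $O(m^{\alpha_{2q}})$ quantum samples, and one with $O(m^{1-1/(2q)})$ classical samples.
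\end{theorem}

\begin{proof}
Let $\ket{\psi_i}=\sum_j\zeta_{ij}\ket j\ket{j,1}$, where $\zeta_{ij}$ is $\sqrt{D_i(j)}$ times an independent uniform phase. On index $i$, let $O_A$ act as $I-(\ket{\vec0}-\ket{\psi_i})(\bra{\vec0}-\bra{\psi_i})$. The acceptance probability has degree at most $2q$ in $\zeta$ and at most $2q$ in $\bar\zeta$. Averaging over the phases leaves a polynomial of degree at most $2q$ in the numbers $D_i(j)$. Averaging also over permutations gives
\[
P(\cD)=\E\,R(D_{i_1},\dots,D_{i_{2q}})\in[0,1],
\]
where the indices are uniform and distinct, and $R$ is a symmetric polynomial function of degree at most $2q$.

Such functions $R$ form a finite-dimensional space that does not depend on $m$. We claim that $\|R\|_\infty$ is bounded in terms of $q$ and $n$ for large $m$. Otherwise, normalize a sequence with $m\to\infty$ and $\|R\|_\infty\to\infty$, and pass to a nonzero limit $R^*$. Consider collections made of fixed distributions $E_1,\dots,E_{2q}$ in proportions tending to $\lambda_1,\dots,\lambda_{2q}$. They give
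\[
\sum_{s_1,\dots,s_{2q}}\lambda_{s_1}\cdots\lambda_{s_{2q}}R^*(E_{s_1},\dots,E_{s_{2q}})=0
\]
for every probability vector $\lambda$, and so identically by homogeneity. The coefficient of $\lambda_1\cdots\lambda_{2q}$ shows that $R^*=0$, a contradiction.

We can therefore write $R$ as a combination of monomials whose coefficients have absolute sum at most $C=C(q,n)$. A classical tester picks the indices, and picks a monomial with coefficient $c$ with probability $|c|/C$. It makes one query to $i$ for each factor $D_i(j)$. If every answer equals the corresponding $j$, it accepts exactly when $c>0$. In all other cases, including when no monomial is picked, it tosses a fair coin. It makes at most $2q$ queries and accepts with probability $\frac12+P(\cD)/(2C)$. The transitive case of Theorem~\ref{thm:up} now applies.
\end{proof}

\subsection{Lower Bound}

We need a distribution on strings that a few quantum queries can recognize, although every set of $\Theta(\sqrt m)$ coordinates is almost exactly uniform. We use a standard consequence of Mehler's formula, obtained by diagonalizing the cross-covariance.

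\begin{lemma}[See \cite{Jan97}, Chapter 4]\label{lem:gauss}
Let $X$ and $Y$ be jointly Gaussian vectors, each standard, whose cross-covariance has norm at most $\rho\le1$. If the Hermite expansion of $f$ contains only degrees at least $d$, then $|\E f(X)g(Y)|\le\rho^d\|f\|_2\|g\|_2$ for every $g$.
\end{lemma}

Let $m=8M$, $t=\lfloor\sqrt M/100\rfloor$ and $\theta=1/100$. Split $z\in[-1,1]^m$ into parts $z^{(1)},\dots,z^{(8)}$ of length $M$. Put $Z_s=\diag(z^{(s)})$ and $\xi=M^{-1/2}(1,\dots,1)^\top$. Given orthogonal matrices $U_1,\dots,U_7$, define
\[
\Phi(z)=\xi^\top Z_8U_7Z_7\cdots Z_2U_1Z_1\xi\ \in[-1,1].
\]

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_0\in(0,1)$ such that, for all large $M$, there are matrices $U_1,\dots,U_7$ and a distribution $\mu$ on $\{\pm1\}^m$ with the following properties.
\begin{itemize}
\item[(a)] For all $I\subseteq[m]$ with $|I|\le t$ and all $\sigma\in\{\pm1\}^I$, we have $\bigl|2^{|I|}\Pr_\mu[z_I=\sigma]-1\bigr|\le1/m$.
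\item[(b)] With probability at least $1/100$ over $z\sim\mu$, every $z'\in[-1,1]^m$ with $\|z-z'\|_1\le c_0m$ has $\Phi(z')>\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_7$ be independent standard Gaussian vectors in $\mathbb R^M$. Put $u_s=\sgn(X_s)$ and $v_s=\sgn(U_sX_s)$, and let $v_0$ and $u_8$ be the all-ones vector. Define $\mu$ by $z^{(s)}=v_{s-1}\circ u_s$. Also put $\xi_1=\xi$ and $\xi_{s+1}=U_sZ_s\xi_s$.

\textbf{Choice of the matrices.}
Draw the $U_s$ independently from Haar measure, and let $\rho^2=40t(\ln M)/M$. For fixed unit vectors $x,y$, the spherical cap bound gives
\[
\Pr[|y^\top U_sx|>\rho/2]\le2e^{-M\rho^2/8}=2M^{-5t}.
\]
Take a union bound over pairs of supports of size $t$, and over $\frac14$-nets of size at most $9^t$ on each support. With probability $1-o(1)$, every $t\times t$ submatrix of every $U_s$ has norm at most $\rho$.

The unit vector $Z_s\xi_s$ is independent of $U_s$, so $\xi_{s+1}$ is uniform on the sphere. Hence $\E_{U,z}\sum_{s=1}^8\|\xi_s\|_4^4\le24/M$. By Markov's inequality we can fix matrices that satisfy the submatrix bound and also
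\begin{equation}\label{eq:flat}
\E_{z\sim\mu}\sum_s\|\xi_s\|_4^4\le48/M .
\end{equation}

\textbf{Proof of (a).}
Let $I_s$ and $\sigma_s$ be the pieces of $I$ and $\sigma$ in part $s$. The pairs $(u_s,v_s)$ are independent, so Fourier expansion gives
\[
2^{|I|}\Pr[z_I=\sigma]=\sum_{A_1\subseteq I_1,\dots,A_8\subseteq I_8}\ \prod_{s=1}^8\sigma_s^{A_s}\prod_{s=1}^7K_s(A_{s+1},A_s),
\qquad K_s(A',A)=\E\bigl[v_s^{A'}u_s^A\bigr].
\]
Each of $u_s$ and $v_s$ is uniform, so $K_s(A',A)=0$ when exactly one argument is empty. The sum is therefore $1$ plus the terms in which all eight sets are nonempty. Regard $K_s$ as a matrix indexed by nonempty subsets of $I_{s+1}$ and $I_s$, and let $\chi_s=(\sigma_s^A)_{\emptyset\ne A\subseteq I_s}$. Those terms add up to
\begin{equation}\label{eq:chain}
\chi_8^\top K_7\diag(\chi_7)K_6\cdots K_2\diag(\chi_2)K_1\chi_1 .
\end{equation}
The characters $u_s^A$ are orthonormal. Each has only Hermite degrees at least $|A|$, because $\sgn$ has mean zero. The same holds for the characters $v_s^A$. Lemma~\ref{lem:gauss} gives $\|K_s\|\le\rho$. Splitting $\chi_1$ according to $|A|$, it also gives
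\[
\|K_1\chi_1\|\le\sum_{d\ge1}\rho^d\binom td^{1/2}
\le\Bigl(\sum_{d\ge1}2^{-d}\Bigr)^{1/2}\Bigl(\sum_{d\ge1}\frac{(2t\rho^2)^d}{d!}\Bigr)^{1/2}\le e^{t\rho^2}.
\]
Likewise $\|K_7^\top\chi_8\|\le e^{t\rho^2}$. So for large $M$ the absolute value of \eqref{eq:chain} is at most
\[
e^{2t\rho^2}\rho^5\le M^{0.008}\,(\ln M)^{5/2}M^{-5/4}\le1/m .
\]

\textbf{Proof of (b).}
The signs of two standard Gaussians with correlation $x$ have correlation $\frac2\pi\arcsin x$, and $x\arcsin x\ge x^2$. Expanding $\Phi$ gives
\[
\E_\mu\Phi\ge\Bigl(\frac2\pi\Bigr)^7\frac1M\sum_{i_1,\dots,i_8}\prod_{s=1}^7U_s(i_{s+1},i_s)^2=\Bigl(\frac2\pi\Bigr)^7>0.04 .
\]
Thus $\Phi(z)\ge0.02$ with probability at least $0.02$. By \eqref{eq:flat}, with probability at least $0.01$ we have in addition $\sum_s\|\xi_s\|_4^4\le4800/M$. For such $z$, change the parts from $z$ to $z'$ one at a time, starting with the last. This gives
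\[
|\Phi(z)-\Phi(z')|\le\sum_s\|(z^{(s)}-z'^{(s)})\circ\xi_s\|\le\sum_s\|z-z'\|_4\|\xi_s\|_4
=O\Bigl((\|z-z'\|_1/m)^{1/4}\Bigr),
\]
where we used $\|z-z'\|_4^4\le8\|z-z'\|_1$. For a small enough $c_0$, the right side is below $0.01$.
\end{proof}

For $x\in[-1,1]^m$, let $\cD[x]$ be the collection of coins with $D_i(j)=(1+(-1)^jx_i)/2$. Note that $\dist(\cD[x],\cD[x'])=\|x-x'\|_1/m$. The next lemma shows that property (a) fools quantum samples.

\begin{lemma}\label{lem:fool}
Let $m$ be large, let $\mu$ satisfy (a), and let $0<\delta\le1/2$ and $T\le t/(10\delta)$. For a suitable random choice of oracles for $\cD[\delta z]$, an algorithm with $T$ quantum samples distinguishes $z\sim\mu$ from uniform $z$ with advantage $O(T\delta/\sqrt m)$.
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\le T$. Let $n_i$ be the multiplicity of $(i,0)$ in $S$ minus that of $(i,1)$. The likelihood of $S$ is proportional to
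\[
\mathcal L(z)=\prod_i(1+y_iz_i),\qquad y_i=\tanh(n_i\operatorname{artanh}\delta).
\]
Subadditivity of $\tanh$ on $[0,\infty)$ gives $\|y\|_1\le\delta T\le t/10$. Let $I$ contain each $i$ independently with probability $|y_i|$. Then
\[
\mathcal L(z)=\E_I\bigl[2^{|I|}\mathbf 1[z_I=\sgn(y_I)]\bigr].
\]
Let $F$ be a function of at most two coordinates with $|F|\le1$. When $|I|\le t-2$, we apply (a) to $I$ together with these coordinates. For larger $I$ we use $2^{|I|}\le2^{2-t}4^{|I|}$ and $\E4^{|I|}\le e^{3\|y\|_1}$. For large $m$ we get
\[
|\E_\mu[\mathcal LF]-\E_{\rm unif}[\mathcal LF]|\le\frac1m+2\cdot2^{2-t}e^{0.3t}\le\frac2m .
\]
This includes $F=1$, and $\E_{\rm unif}\mathcal L=1$. So the expectations of $F$ under the two posteriors differ by at most $5/m$.

In particular, the posterior means of $z_i$ differ by at most $5/m$, and the entries of the covariance matrices differ by at most $15/m$. The posterior of the uniform prior is a product measure. Both covariance matrices therefore have norm at most $16$.

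Given $f$, put $g_i=(f(i,0)-f(i,1))/2$. Then $\E_{p_z}f$ is a constant plus $\frac\delta m\sum_ig_iz_i$, so its posterior variance is at most $16\delta^2\|g\|^2/m^2$. Since $p_S(i,j)\ge1/(4m)$, we have $\E_{p_S}f^2\ge\|g\|^2/(2m)$. Both priors are thus $(T,32\delta^2/m)$-stable.

The two predictions $p_S$ and $p'_S$ differ by $O(\delta/m^2)$ in each entry, and all entries are at least $1/(4m)$. Hence $\|\sqrt{p_S}-\sqrt{p'_S}\|=O(\delta/m)$. Lemma~\ref{lem:bayes} and \eqref{eq:rules} bound the advantage by $16T\delta/\sqrt m+O(T\delta/m)$.
\end{proof}

It remains to turn this distinguishing task into a property. As in \cite{AA18}, we use a sublevel set.

\begin{theorem}\label{thm:sqrt}
There are absolute constants $\epsilon_0>0$ and $m_0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and all multiples $m\ge m_0$ of $8$. Some property of collections over $\{0,1\}$ has an $\epsilon$-tester with $O(1/\epsilon)$ quantum queries, while even a $2\epsilon$-tester needs $\Omega(\sqrt m/\epsilon)$ quantum samples. The implied constants are absolute.
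\end{theorem}

\begin{proof}
Take $\epsilon_0=c_0/(6\pi)$, and let $d$ be the largest odd integer with $2\pi d\epsilon\le c_0$. Then $d\ge3$ and $\Omega(1)\le d\epsilon\le1$. Let $h(x)=\sin(d\arcsin x)=\pm T_d(x)$. With the matrices of Lemma~\ref{lem:hard}, define
\[
\cP=\{\cD[x]:\Phi(h(x))\le\theta\}.
\]

\textbf{The query tester.}
Let $\cD[x]$ be $\epsilon$-far, and write $x_i=\sin A_i$ with $|A_i|\le\pi/2$. Move $dA_i$ towards a nearest zero of the sine. Since $d$ is odd, such a zero lies in $[-d\pi/2,d\pi/2]$. For $d\epsilon\le y\le\pi/2$ we have $\sin(y-d\epsilon)\le\cos(d\epsilon)\sin y$. By continuity, a move of length at most $d\epsilon$ multiplies $h(x_i)$ by exactly $\cos(d\epsilon)$, and it changes $x_i$ by at most $\epsilon$.

Do this for all coordinates of the first part. The resulting collection is within distance $\epsilon$ of $\cD[x]$, so it is outside $\cP$. Since $\Phi$ is linear in that part,
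\[
\Phi(h(x))>\theta/\cos(d\epsilon)=\theta+\Omega(1).
\]
It thus suffices to estimate $\Phi(h(x))$ to constant accuracy.

Let $Q$ apply $O_A$, then the phase $(-1)^j$, then $O_A^\dagger$. This is a Hermitian unitary with block $\diag(x)$. By Lemma~\ref{lem:cheb}, $2d$ queries give a unitary with block $\diag(h(x))$. Use it once for each of the eight parts, with fresh ancillas, and interleave the matrices $U_s$. A Hadamard test on $\xi$ then accepts with probability $(1+\Phi(h(x)))/2$. Constantly many repetitions give a tester with $O(d)=O(1/\epsilon)$ queries.

\textbf{The sampling bound.}
Let $\delta=\sin(\pi/(2d))\le1/2$. Then $\delta=\Theta(\epsilon)$, and $h(\delta z)=z$ for sign vectors $z$. For uniform $z$, the last part is independent of the unit vector $\xi_8$, so $\E\Phi(z)^2=1/M$. Hence $\cD[\delta z]\in\cP$ with probability at least $0.999$ for large $m$.

For $|A|\le\pi/6$ and $|A'|\le\pi/2$ we have
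\[
|\sin A-\sin A'|=2\cos\tfrac{A+A'}2\,\bigl|\sin\tfrac{A-A'}2\bigr|\ge|A-A'|/\pi .
\]
So $|h(x_i')-z_i|\le\pi d\,|x'_i-\delta z_i|$ for every $x'\in[-1,1]^m$. If $\cD[x']$ is within distance $2\epsilon$ of $\cD[\delta z]$, it follows that $\|h(x')-z\|_1\le c_0m$. By Lemma~\ref{lem:hard}(b), $\cD[\delta z]$ is $2\epsilon$-far with probability at least $0.01$ under $\mu$.

Repeat a given $2\epsilon$-tester a constant number of times to reduce its error to $0.001$, and let $T$ be the resulting cost. It rejects with probability at most $0.002$ for uniform $z$, and at least $0.009$ for $z\sim\mu$. By Lemma~\ref{lem:fool}, either $T>t/(10\delta)$ or $T\delta/\sqrt m=\Omega(1)$. In both cases $T=\Omega(\sqrt m/\epsilon)$.
\end{proof}

\section{Conclusions}

The cost of giving up the choice of index depends on the kind of tester. A classical tester with $q$ queries and small error can always be replaced by $O(m^{\alpha_q})$ quantum samples, and this is optimal. For quantum testers, the worst-case cost is the full $\Theta(q\sqrt m)$ of one search per query.

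We have not determined the exact exponent for general classical testers with error $1/3$. Our transformation also enumerates guesses and has constants that grow with $(n+1)^q$, so efficient versions and large domains need further work. Finally, the property in Theorem~\ref{thm:sqrt} depends on $\epsilon$ and on random matrices, and we do not know an explicit one.

\end{document}
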